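# $\text{SVM}^{\text{rect}}_{\text{pAUC}}$: A Support Vector Method That Competes Optimally with All Convex Upper Bounds on the Partial AUC Risk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The partial area under the ROC curve between false positive rates $\alpha$ and $\beta$ is usually optimized through a convex upper bound on the corresponding risk, such as the $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ bound of Narasimhan and Agarwal (2013). Which bound is best depends on the data. We ask what it costs to choose one before seeing the data. Suppose that some convex upper bound, invariant to the order of the examples, attains the value $\epsilon$ on a sample. We show that the worst-case empirical risk of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ is then $\Theta(\alpha/\beta+\sqrt\epsilon)$, even with the best regularization parameter. For $\alpha=0$, which includes the full AUC, no monotone convex pairwise loss improves on $\sqrt\epsilon$. We then develop a polynomial-time support vector method whose risk is at most
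$$\epsilon\cdot\min\{1+\ln(1/\epsilon),\ 2+\ln(\beta/\alpha)\}.$$
Finally, we prove that no monotone convex surrogate improves on this guarantee by more than an absolute constant, for any false positive range.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Partial AUC, SVM, Convex Surrogates, Majorization

## 1. INTRODUCTION

In screening, diagnosis and retrieval, a scoring function is often judged by the area under its ROC curve over a range $[\alpha,\beta]$ of false positive rates. The corresponding risk is discontinuous, so learning methods minimize a convex upper bound on it. Narasimhan and Agarwal [10] found a superfluous term in their earlier structural SVM bound, and removing it gave the more accurate method $\text{SVM}^{\text{tight}}_{\text{pAUC}}$.

In this paper, we ask whether a single method can do nearly as well as every convex upper bound at once. For a sample $S$, let $\mathrm{opt}(S)$ be the smallest value that any convex upper bound takes at any linear model. The bound may be chosen after seeing $S$. We require only that it be a function of the scores that ignores the order in which each class is listed. Define
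$$\Psi(\epsilon)=\epsilon\cdot\min\{1+\ln(1/\epsilon),\ 2+\ln(\beta/\alpha)\},\qquad \Psi(0)=0,\tag{1}$$
where $\beta/0=\infty$. We obtain the following worst-case empirical risks over large samples with $\mathrm{opt}(S)\le\epsilon$.

| Method | Worst-case risk | Theorems |
|---|---|---|
| $\text{SVM}^{\text{tight}}_{\text{pAUC}}$, best regularization | $\Theta(\alpha/\beta+\sqrt\epsilon)$ | 2, 3 |
| Any monotone convex pairwise loss, $\alpha=0$ | $\Omega(\sqrt\epsilon)$ | 7 |
| $\text{SVM}^{\text{rect}}_{\text{pAUC}}$ (new) | at most $\Psi(\epsilon)$ | 4 |
| Best monotone convex surrogate | $\Theta(\Psi(\epsilon))$ | 5, 8 |

For $\alpha=0$, the hinge loss is thus almost quadratically worse than the optimal rate $\epsilon\ln(1/\epsilon)$. For $\alpha>0$, it is possible for $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ to have constant risk when $\mathrm{opt}(S)=0$, while the new method is always within a factor $2+\ln(\beta/\alpha)$ of $\mathrm{opt}(S)$. This factor is below $2.7$ for both ranges with $\alpha>0$ used in the experiments of [10].

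**Related Work.** The closest work is [10] and its journal version [11], which compare the structural SVM bounds with each other and with a non-convex hinge bound. Other convex surrogates for the AUC and partial AUC appear in [8, 17]. Consistency results such as [5] concern unrestricted function classes, and so address a different question.

For a single random variable, the optimally scaled hinge is the best convex bound on a tail probability [12, 9]. The matching extremal construction replaces a tail by its mean (see [4]), and we use it in each class separately. The hinge also has a worst-case optimality property in binary classification [1]. Norton and Uryasev [13] apply the single-variable bound to pairwise score differences. The resulting *buffered AUC* is described as the tightest concave lower bound on the AUC [13, 15]. That optimality treats the pairwise differences as an arbitrary random variable. Our results show that a polynomial improvement is available once one uses their two-class structure.

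Separating centroids of subsets is the geometric idea behind the $\nu$-SVM [2, 3]. Subset averages also appear in surrogates for precision at the top [7], and $\tau$-FPL [16] compares each positive with the centroid of a fixed number of top negatives. Our formulation imposes such constraints along a whole hyperbola of subset sizes. To our knowledge, guarantees relative to all convex upper bounds on the AUC or partial AUC risk, and matching lower bounds, have not appeared in the literature.

**Organization.** Section 2 sets up the problem. Section 3 characterizes $\mathrm{opt}(S)$, and Section 4 determines the worst-case risk of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$. Sections 5 and 6 present the new formulation and its solvers. Section 7 proves lower bounds for general surrogates.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1 Problem Setup

A sample $S=(S_+,S_-)$ consists of positives $x_1^+,\dots,x_m^+$ and negatives $x_1^-,\dots,x_n^-$ in $\mathbb R^d$. Fix $0\le\alpha<\beta\le1$. As in [10], we assume that $a=n\alpha$ and $b=n\beta$ are integers. Put $k=b-a$ and $\lambda=\alpha/\beta=a/b$.

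A *score vector* is $s=(u,v)\in\mathbb R^m\times\mathbb R^n$. A model $w$ gives the score vector $s(w)$ with $u_i=w^\top x_i^+$ and $v_j=w^\top x_j^-$. We sort each class from worst to best, so that $u_{(1)}\le\dots\le u_{(m)}$ and $v_{(1)}\ge\dots\ge v_{(n)}$. Let $e=(\mathbf 1_m,\mathbf 0_n)$.

**Empirical Partial AUC Risk.** Counting ties as errors, as in [11], the risk is
$$R(s)=\frac1{mk}\sum_{i=1}^m\sum_{j=a+1}^b\mathbf 1\big(u_i\le v_{(j)}\big)=\frac1{mk}\sum_{i=1}^m\big(\min\{n_i,b\}-a\big)_+,\tag{2}$$
where $n_i$ is the number of negatives with score at least $u_i$.

**Convex Upper Bounds.** Let $\mathcal U$ be the set of convex functions $G:\mathbb R^{m+n}\to\mathbb R$ that satisfy $G\ge R$ and are *symmetric*, meaning invariant under permutations of $u$ and of $v$. Define
$$E(s)=\inf_{G\in\mathcal U}G(s),\qquad \mathrm{opt}(S)=\inf_wE(s(w))=\inf_{G\in\mathcal U}\ \inf_w\,G(s(w)).$$

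On $[0,1]$, the function $\Psi$ in Eq. (1) is concave and nondecreasing, and $\epsilon\le\Psi(\epsilon)\le1$.

### 2.2 Quick Review of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ [10]

A constraint of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ is specified by a list $j_1,\dots,j_b$ of distinct negatives and, for each positive $i$, the number $r_i$ of listed negatives placed above it. It requires the slack variable to be at least
$$\frac1{mk}\sum_{i=1}^m\Big[(r_i-a)_++\sum_{l\le r_i}(v_{j_l}-u_i)\Big].\tag{3}$$
Listing the top $b$ negatives in order maximizes every inner sum. The smallest feasible slack is therefore
$$T(s)=\frac1{mk}\sum_{i=1}^m\ \max_{0\le r\le b}\Big[(r-a)_++\sum_{j\le r}(v_{(j)}-u_i)\Big].\tag{4}$$
The function $T$ is a symmetric maximum of affine functions, and taking $r=\min\{n_i,b\}$ shows that $T\in\mathcal U$. The method minimizes $\frac12\|w\|_2^2+C\,T(s(w))$ for a parameter $C>0$.

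## 3. CHARACTERIZATION OF THE BEST CONVEX UPPER BOUND

Let $K(s)$ be the convex hull of all vectors obtained from $s$ by permuting scores within each class.

**Lemma 1.** *We have $E(s)=\max_{s'\in K(s)}R(s')$. Consequently, the infimum over $w$ defining $\mathrm{opt}(S)$ is attained, and $E(s+\tau e)\le E(s)$ for all $\tau\ge0$.*

*Proof.* Let $r$ denote the maximum. For $G\in\mathcal U$ and $s'\in K(s)$, symmetry and convexity give $G(s)\ge G(s')\ge R(s')$. Hence $E(s)\ge r$.

The risk is upper semicontinuous and takes finitely many values, so $Z=\{R>r\}$ is closed. It is disjoint from the compact set $K(s)$. Thus $G=r+\mathrm{dist}(\cdot,K(s))/\mathrm{dist}(Z,K(s))$ belongs to $\mathcal U$ and has $G(s)=r$. If $Z$ is empty, take $G\equiv r$.

In particular, $E$ takes finitely many values. The last claim follows from $K(s+\tau e)=K(s)+\tau e$. ∎

We next approximate $E$ by a quantity that can be computed by sorting. For $1\le p\le m$ and $a<q\le b$, define
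$$\bar u_p=\frac1p\sum_{i\le p}u_{(i)},\qquad \bar v_q=\frac1q\sum_{j\le q}v_{(j)},\qquad h_{p,q}(s)=\bar v_q-\bar u_p,\qquad A_{p,q}=\frac{p(q-a)}{mk}.$$
Each $h_{p,q}$ is convex, symmetric and positively homogeneous in $s$, and $h_{p,q}(s)$ is nonincreasing in $p$ and $q$. The number $A_{p,q}$ is the normalized area of the rectangle removed from the ROC plot when $p$ positives fall below $q$ negatives. Let
$$\rho(s)=\max\{A_{p,q}:h_{p,q}(s)\ge0\},\qquad \max\emptyset=0.$$
So $\rho(s)$ is the area of the largest rectangle that is misranked on average.

**Theorem 1.** *For every $s$, we have $\rho(s)\le E(s)\le\Psi(\rho(s))$.*

*Proof.* Suppose $h_{p,q}(s)\ge0$. Replace the $p$ lowest positive scores by their mean, and the $q$ highest negative scores by their mean. The result lies in $K(s)$ and has risk at least $A_{p,q}$. This proves the first inequality.

For $s'\in K(s)$ we have $h_{p,q}(s')\le h_{p,q}(s)$, and hence $\rho(s')\le\rho(s)$. By Lemma 1, it now suffices to prove $R(s)\le\Psi(\rho(s))$ for all $s$.

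Put $N=mk\rho(s)$ and $c_j=|\{i:u_i\le v_{(a+j)}\}|$, so that $mkR(s)=\sum_{j=1}^kc_j$. If $c_j\ge1$, then $h_{c_j,a+j}(s)\ge0$. Therefore $jc_j\le N$ for all $j$. This settles the case $N=0$. For $N>0$ it gives
$$\sum_{j=1}^kc_j\le\int_0^k\min\{m,N/t\}\,dt=N\Big(1+\ln\frac1{\rho(s)}\Big).$$

Now let $a\ge1$. The same inequality gives $\sum_{j>a}c_j\le N\ln(b/a)$. It remains to show that $\sum_{j\le\ell}c_j\le2N$, where $\ell=\min\{a,k\}$.

Let $r_i=|\{j\le\ell:u_i\le v_{(a+j)}\}|$, let $I=\{i:r_i\ge1\}$, and let $p=|I|$. We may assume $p\ge1$. Let $\mu$ be the mean of $r_i$ over $I$, so the sum to be bounded is $p\mu$. Set $j=\lfloor\mu/2\rfloor+1\le\ell$, and let $\theta$ be the fraction of $I$ with $r_i\ge j$. Then
$$2(j-1)\le\mu\le(j-1)+\theta a,$$
so $\theta\ge(j-1)/a$. Writing $\Delta=v_{(a+1)}-v_{(a+j)}\ge0$, we get
$$\bar u_p\ \le\ v_{(a+1)}-\theta\Delta\ \le\ v_{(a+1)}-\frac{j-1}{a+j}\,\Delta\ \le\ \bar v_{a+j}.$$
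Hence $pj\le N$, and $p\mu\le2pj\le2N$. ∎

## 4. WORST-CASE RISK OF $\text{SVM}^{\text{tight}}_{\text{pAUC}}$

### 4.1 Upper Bound

**Theorem 2.** *For every $s$, we have $\inf_{t>0}T(ts)\le2\big(\lambda+\sqrt{\rho(s)}\big)$. For every $S$ and all sufficiently large $C$, the $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ solution has risk at most $2\big(\lambda+\sqrt{\mathrm{opt}(S)}\big)$.*

*Proof.* Write $\rho=\rho(s)$ and $\tau=2(\lambda+\sqrt\rho)$. Since $T(0)=1$, we may assume $\tau<1$. Take $p=\lfloor m\sqrt\rho\rfloor+1$ and $q=a+\lfloor k\sqrt\rho\rfloor+1$. Then $A_{p,q}>\rho$, so $h_{p,q}(s)<0$ and $\Delta=u_{(p)}-v_{(q)}>0$.

Using first $(r-a)_+\le rk/b$ in Eq. (4), and then subadditivity of $(\cdot)_+$,
$$T\Big(\frac{k\,s}{b\Delta}\Big)\le\frac1{mb\Delta}\sum_{i=1}^m\sum_{j=1}^b(\Delta+v_{(j)}-u_i)_+\le\frac1\Delta\Big[\frac pm(u_{(p)}-\bar u_p)+\frac qb(\bar v_q-v_{(q)})\Big].$$
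If $p=1$, the first term vanishes, and otherwise $p\le2(p-1)\le\tau m$. Likewise, either the second term vanishes or $q\le\tau b$. The right side is thus at most $\tau(\Delta+h_{p,q}(s))/\Delta\le\tau$.

As $C\to\infty$, the value of $T$ at the solution tends to $\inf_wT(s(w))$. The second claim follows from Theorem 1, because $R\le T$ and $R$ takes finitely many values. ∎

### 4.2 Lower Bound

**Theorem 3.** *Let $0<\epsilon\le1$ and $m,b\ge320/\epsilon$. There is a sample in $\mathbb R^2$ with $\mathrm{opt}(S)\le\epsilon$ on which, for every $C>0$, the $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ solution has risk at least $(\lambda+\sqrt\epsilon)/660$.*

*Moreover, whenever $\alpha>0$ and $m\ge10/\lambda$, there is a sample in $\mathbb R^2$ with $\mathrm{opt}(S)=0$ on which this risk is at least $\lambda/20$ for every $C>0$.*

We need two lemmas. The first handles all values of $C$ together.

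**Lemma 2.** *Suppose that $F(w)=T(s(w))$ has a unique minimizer $w^*=(t^*,0)$ on $\mathbb R^2$, with $t^*>0$. Multiply the second feature by a sufficiently small $\delta>0$. Then for every $C>0$, the solution strictly misranks every positive-negative pair that $w^*$ strictly misranks.*

*Proof.* Since $F$ is polyhedral with a unique minimizer, it is $L$-Lipschitz and satisfies $F(w)\ge F(w^*)+\sigma\|w-w^*\|_2$ for some $L,\sigma>0$. In the original coordinates, the solution $w$ minimizes $\frac12w_1^2+\frac12w_2^2/\delta^2+CF(w)$. If $w_1\ge t^*$, comparing objective values gives $w=w^*$.

Otherwise, choose $g\in\partial F(w)$ with $w_1=-Cg_1$ and $w_2=-C\delta^2g_2$. Then
$$g_1(t^*-w_1)+C\delta^2g_2^2=g^\top(w^*-w)\le F(w^*)-F(w)\le-\sigma(t^*-w_1).$$
Thus $g_1\le-\sigma$. In both cases $w_1>0$ and $|w_2|/w_1\le\delta^2L/\sigma$, uniformly in $C$. For small $\delta$, the finitely many strict inequalities therefore persist. ∎

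**A Four-Block Construction.** Suppose $\lambda\le\sqrt\epsilon/32$ and $m,b\ge320/\epsilon$. Set $q=\lfloor b\sqrt\epsilon/8\rfloor$, $y=q/b$, $p=\lceil2y^2m\rceil$ and $\zeta=p/m$. Then
$$\sqrt\epsilon/16\le y\le\sqrt\epsilon/8,\qquad 2y^2\le\zeta\le4y^2,\qquad a\le q/2,\qquad k\ge31b/32.\tag{5}$$
Split the positives into $P_1,P_2$ with $|P_1|=p$, and the negatives into $Q_1,Q_2$ with $|Q_1|=q$. We write $[c_1,c_2;c_3,c_4]$ for the score vector taking these four values on $P_1,P_2,Q_1,Q_2$ respectively.

**Lemma 3.** *If $c\ge1$ and $c-4\le c'\le c$, then $E([c',c;\,c-y,0])\le\epsilon$.*

*Proof.* Let $(u',v')\in K([c',c;\,c-y,0])$, and put $f_i=c-u_i'$. Then $f_i\ge0$ and $\sum_if_i\le4p$. Also $0\le v_j'\le c-y$ and $\sum_jv_j'\le qc$.

If $f_i<y$, then $n_i=0$. If $y\le f_i\le\frac12$, then $u_i'\ge c/2$, so $n_i\le2q\le2bf_i$. If $f_i>\frac12$, then $b\le2bf_i$. In every case $\min\{n_i,b\}\le2bf_i$. By Eqs. (2) and (5), $R(u',v')\le8\zeta b/k\le\epsilon$. Now apply Lemma 1. ∎

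*Proof of Theorem 3.* Rescaling a feature does not change $\mathrm{opt}(S)$. By Lemma 2, it suffices to construct samples on which $F$ has a unique minimizer $(t^*,0)$ with enough strictly misranked pairs.

*Case 1: $\lambda\le\sqrt\epsilon/32$.* Take the two features to be $[1,1;\,1+2y,0]$ and $[-1,y;\,0,0]$. The model $(1,3)$ has scores $[-2,1+3y;\,1+2y,0]$, so $\mathrm{opt}(S)\le\epsilon$ by Lemma 3.

In Eq. (3), list $Q_1$ first and allow $r_i\in\{q,b\}$. This gives
$$\frac kbF(w)\ge\ell_0+(1-y)\big[\zeta(\ell_1)_++(1-\zeta)(\ell_2)_+\big],$$
where
$$\ell_0=\frac{q-a}b+2y^2w_1+y\big(\zeta-(1-\zeta)y\big)w_2,\qquad \ell_1=1-w_1+w_2,\qquad \ell_2=1-w_1-yw_2.$$
Equality holds at $w^*=(1,0)$, because there the bracket in Eq. (4) increases up to $r=q$ and is constant afterwards. Put
$$\theta_1=\frac{y^2(1+2y-\zeta-\zeta/y)}{1+y},\qquad \theta_2=2y^2-\theta_1.$$
Then $\ell_0+\theta_1\ell_1+\theta_2\ell_2$ is constant in $w$. By Eq. (5),
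$$0<\theta_1<y^2<(1-y)\zeta,\qquad 0<\theta_2<(1-y)(1-\zeta).$$
Consequently,
$$\frac kb\big(F(w)-F(w^*)\big)\ge\big[(1-y)\zeta(\ell_1)_+-\theta_1\ell_1\big]+\big[(1-y)(1-\zeta)(\ell_2)_+-\theta_2\ell_2\big].$$
This is positive unless $\ell_1=\ell_2=0$, that is, unless $w=w^*$.

At $w^*$, all of $Q_1$ lies strictly above every positive. These pairs give risk at least $(q-a)/k\ge\sqrt\epsilon/32\ge(\lambda+\sqrt\epsilon)/33$.

*Case 2: $\alpha>0$ and $m\ge10/\lambda$.* Here set $p=\lfloor\lambda m/10\rfloor$ and $\zeta=p/m\in[\lambda/20,\lambda/10]$. Place $p$ positives at $(-1/b,0)$ and the others at $(1,0)$. Place one negative at $(1,a/2)$ and the others at $(0,-1)$. The model $(0,1)$ has $h_{1,a+1}<0$, hence $\rho=0$. So $\mathrm{opt}(S)=0$ by Theorem 1.

In Eq. (3), list the exceptional negative first. Take $r_i=b$ for the first $p$ positives, and allow $r_i\in\{0,1,b\}$ for the others. With $c=b-1-a/2>0$, this gives
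$$kF(w)\ge\zeta\ell_0+(1-\zeta)\max\{0,\ell_1,\ell_2\},$$
where now
$$\ell_0=k+2w_1-cw_2,\qquad \ell_1=aw_2/2,\qquad \ell_2=k-(b-1)w_1-cw_2.$$
Let $w^*=(k/(b-1),0)$, the unique point with $\ell_1=\ell_2=0$. Equality holds at $w^*$. Indeed, the first $p$ positives lie below all negatives, so $r=b$ is optimal for them. For the others, the bracket in Eq. (4) equals $(r-a)_+-(r-1)k/(b-1)$ when $r\ge1$. This is convex in $r$ and vanishes at $r=1$ and $r=b$, so it is never positive.

Put $\mu=\zeta/(1-\zeta)\le\lambda/9$, $\theta_2=2\mu/(b-1)$ and $\theta_1=2c(\mu+\theta_2)/a$. Then $\mu\ell_0+\theta_1\ell_1+\theta_2\ell_2$ is constant. Both $\theta_1$ and $\theta_2$ are positive, and $\theta_1+\theta_2\le8\mu/\lambda<1$. Hence for $w\ne w^*$,
$$k\big(F(w)-F(w^*)\big)\ge(1-\zeta)\big[\max\{0,\ell_1,\ell_2\}-\theta_1\ell_1-\theta_2\ell_2\big]>0.$$

At $w^*$, the first $p$ positives lie strictly below every negative, which gives risk at least $\lambda/20$. This proves the second statement. It also completes the first, since $\lambda>\sqrt\epsilon/32$ implies $320/\epsilon\ge10/\lambda$ and $\lambda/20\ge(\lambda+\sqrt\epsilon)/660$. ∎

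**Insights for a Better Formulation.** In both samples, $T$ accepts many small errors in order to avoid a few large ones. It makes this trade because Eq. (4) adds the violations of rectangles of very different shapes. Theorem 1 suggests constraining each rectangle separately.

## 5. NEW FORMULATION: $\text{SVM}^{\text{rect}}_{\text{pAUC}}$

Write $\bar x_P$ for the centroid of a set $P$ of instances. For $\nu\in[0,1]$, consider the quadratic program
$$\min_w\ \tfrac12\|w\|_2^2\quad\text{s.t.}\quad w^\top(\bar x_P-\bar x_Q)\ge1,\tag{OP$_\nu$}$$
with one constraint for each nonempty $P\subseteq S_+$ and each $Q\subseteq S_-$ such that $a<|Q|\le b$ and $A_{|P|,|Q|}>\nu$. Denote its solution, when it is feasible, by $w_\nu$. The method $\text{SVM}^{\text{rect}}_{\text{pAUC}}$ returns $w_\nu$ for the smallest feasible $\nu$. Larger values of $\nu$ trade risk for margin.

**Theorem 4.** *On every sample, the model returned by $\text{SVM}^{\text{rect}}_{\text{pAUC}}$ has risk at most $\Psi(\mathrm{opt}(S))$.*

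*The comparison also preserves margins. If $G(s(w_0)-e)\le\nu$ for some $G\in\mathcal U$ and some $w_0$, then $(\mathrm{OP}_\nu)$ is feasible, $\|w_\nu\|_2\le\|w_0\|_2$, and $R(s(w_\nu)-\tau e)\le\Psi(\nu)$ for every $\tau<1$.*

*Proof.* The constraints say that $h_{p,q}(s(w))\le-1$ whenever $A_{p,q}>\nu$. By homogeneity, they can be met exactly when $\rho(s(w))\le\nu$ for some $w$. The smallest feasible $\nu$ is therefore $\min_w\rho(s(w))$, which is at most $\mathrm{opt}(S)$ by Theorem 1.

Since $h_{p,q}(s-\tau e)=h_{p,q}(s)+\tau$, every feasible $w$ has $\rho(s(w)-\tau e)\le\nu$ for $\tau<1$. Theorem 1 gives both risk bounds.

Finally, $G(s(w_0)-e)\le\nu$ implies $\rho(s(w_0)-e)\le\nu$, so $w_0$ is feasible. ∎

**A Single Convex Upper Bound.** Up to a factor of $4$, the risk guarantee is also attained by one member of $\mathcal U$ that has no parameter to tune. Let $M=\max\{m,b,2\}$ and $\kappa=2\log_2M$, and define
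$$G^*(s)=\max_{p,q}\ \big(\Psi(A_{p,q})+A_{p,q}^{\kappa}\,h_{p,q}(s)\big)_+.$$

**Theorem 5.** *We have $G^*\in\mathcal U$, and $\inf_{t>0}G^*(ts)\le4\Psi(E(s))$ for every $s$. Hence every minimizer of $G^*(s(w))$ has risk at most $4\Psi(\mathrm{opt}(S))$.*

*Proof.* The function $G^*$ is convex and symmetric. Fix $s$ and write $\rho=\rho(s)$. By the definition of $\rho$ and Theorem 1, $G^*(s)\ge\Psi(\rho)\ge R(s)$. Thus $G^*\in\mathcal U$.

Let $H=h_{1,a+1}=\max_{p,q}h_{p,q}$, all evaluated at $s$. If $H\le0$, then $G^*(ts)\le\Psi(\rho)$ for large $t$. So assume $H>0$, which implies $\rho\ge1/(mk)\ge M^{-2}$.

We claim that $A_{p,q}>4\rho$ implies $h_{p,q}<-H/M^2$. Let $p'=\max\{p-1,1\}$ and $q'=\max\{q-1,a+1\}$. Then $A_{p',q'}\ge A_{p,q}/4>\rho$, so $h_{p',q'}<0$. If $q>a+1$, then
$$\bar v_{q'}-\bar v_q=\frac1{q(q-1)}\sum_{j<q}(v_{(j)}-v_{(q)})\ge\frac{v_{(1)}-v_{(q)}}{M^2}\ge\frac{\bar v_{a+1}-\bar v_q}{M^2}.$$
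If $q=a+1$, the first and last expressions are both zero. In the same way, $\bar u_p-\bar u_{p'}\ge(\bar u_p-\bar u_1)/M^2$. Adding the two bounds gives
$$-h_{p,q}>h_{p',q'}-h_{p,q}\ge\frac{H-h_{p,q}}{M^2}\ge\frac H{M^2},$$
which proves the claim.

Now take $t=\rho^{1-\kappa}/H$, and consider the term $\Psi(A_{p,q})+tA_{p,q}^\kappa h_{p,q}$.

- If $A_{p,q}\le\rho$, it is at most $\Psi(\rho)+\rho\le2\Psi(\rho)$.
- If $\rho<A_{p,q}\le4\rho$, then $h_{p,q}<0$, so it is at most $\Psi(A_{p,q})\le4\Psi(\rho)$ by concavity.
- If $A_{p,q}>4\rho$, it is at most $1-4^\kappa\rho/M^2=1-M^2\rho\le0$.

Hence $G^*(ts)\le4\Psi(\rho)\le4\Psi(E(s))$. ∎

The weights in $G^*$ vary over a very large range, so $(\mathrm{OP}_\nu)$ is the better form for computation.

## 6. OPTIMIZATION METHODS FOR $\text{SVM}^{\text{rect}}_{\text{pAUC}}$

**Exact Solution.** Since $h_{p,q}$ is nonincreasing in $q$, for each $p$ we need only the constraint with
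$$q(p)=a+\lfloor\nu mk/p\rfloor+1,$$
and only when $q(p)\le b$. We can linearize it using the identity $q\bar v_q=\min_\eta\{q\eta+\sum_j(v_j-\eta)_+\}$ [14] and its analogue for $-p\bar u_p$. This turns $(\mathrm{OP}_\nu)$ into a convex quadratic program with $O(m(m+n))$ auxiliary variables and linear constraints. The smallest feasible $\nu$ is a multiple of $1/(mk)$, and bisection finds it with $O(\log(2mk))$ linear feasibility tests. For rational data, the method therefore runs in polynomial time.

**Finding the Most-Violated Constraint.** After sorting the scores and forming prefix sums, we maximize $h_{p,q(p)}$ over $p$. This takes $O((m+n)d+m\log m+n\log n)$ time.

**Convergence.** As in [6, 10], this routine supports a cutting-plane method. Start with no constraints. Repeatedly compute the minimum-norm $w$ satisfying the current constraints, and add the most-violated one. Stop when every constraint has left side at least $\frac12$. Let $D=\max_{i,j}\|x_i^+-x_j^-\|_2$.

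**Theorem 6.** *If $(\mathrm{OP}_\nu)$ is feasible, the cutting-plane method adds at most $4D^2\|w_\nu\|_2^2$ constraints, and its output has risk at most $\Psi(\nu)$.*

*Proof.* Let $w$ and $w'$ be consecutive iterates. The added constraint has a normal of length at most $D$, and its left side rises by more than $\frac12$. Hence $\|w'-w\|_2>1/(2D)$. Since $w$ is the minimum-norm point of a convex set containing $w'$, we have $\|w'\|_2^2\ge\|w\|_2^2+\|w'-w\|_2^2$. Every iterate has norm at most $\|w_\nu\|_2$, which gives the count. At termination $\rho(s(w))\le\nu$, and Theorem 1 applies. ∎

## 7. LOWER BOUNDS FOR GENERAL CONVEX SURROGATES

Call $G:\mathbb R^{m+n}\to\mathbb R$ a *monotone convex surrogate* if it is convex, bounded below, and satisfies $G(s+\tau e)\le G(s)$ for all $\tau\ge0$. It need not be symmetric or an upper bound. Examples include $T$, $G^*$, and the logistic and hinge classification objectives with an optimized intercept.

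We say that a sample in $\mathbb R^2$ *misleads $G$ to risk $r$* if
$$\inf_{w\in\mathbb R^2}G(s(w))=\inf_{w:\,w_2=0}G(s(w))\qquad\text{and}\qquad R(s(w))\ge r\ \text{ whenever }w_2=0.$$
On such a sample, $G$ can be minimized to any accuracy by models of risk at least $r$. A statement about all minimizers is impossible in this generality, since $G$ may be constant.

### 7.1 Constructing Misleading Samples

Given $G$ and a score vector $\tilde s$, define $\underline G(s)=\inf_{t\in\mathbb R}G(s+t\tilde s)$. This function is finite, convex, nonincreasing along $e$, and constant along $\tilde s$. Hence $\partial\underline G(0)$ is nonempty, and each of its elements $g$ satisfies $g^\top\tilde s=0$ and $g^\top e\le0$.

**Lemma 4.** *Suppose $R(t\tilde s)\ge r$ for all $t\in\mathbb R$. Suppose also that $g^\top s'\ge0$ for some $g\in\partial\underline G(0)$ and some $s'$ with $E(s')\le\epsilon$. Then some sample with $\mathrm{opt}(S)\le\epsilon$ misleads $G$ to risk $r$.*

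*Proof.* If $g^\top e=0$, let $s^\circ=e$, which has $E(e)=0$. Otherwise, let $s^\circ=s'+\tau e$ with $\tau=-g^\top s'/g^\top e\ge0$. In both cases $g^\top s^\circ=0$, and $E(s^\circ)\le\epsilon$ by Lemma 1.

Take $\tilde s$ and $s^\circ$ as the two features. Then $\mathrm{opt}(S)\le\epsilon$, and for every $w$,
$$G(w_1\tilde s+w_2s^\circ)\ge\underline G(w_2s^\circ)\ge\underline G(0)=\inf_tG(t\tilde s).\qquad∎$$

### 7.2 Pairwise Losses

Let $\alpha=0$, and let $\phi:\mathbb R\to\mathbb R$ be convex, nondecreasing and bounded below. Define
$$G_\phi(s)=\frac1{mb}\sum_{i=1}^m\sum_{j=1}^b\phi(v_{(j)}-u_i).$$
This is the maximum, over sets of $b$ negatives, of the average pairwise loss. It is therefore a monotone convex surrogate. The family includes the hinge, squared hinge, logistic and exponential losses.

**Theorem 7.** *Let $\alpha=0$, $0<\epsilon\le1$ and $m,b\ge320/\epsilon$. For every such $\phi$, some sample with $\mathrm{opt}(S)\le\epsilon$ misleads $G_\phi$ to risk $\sqrt\epsilon/16$.*

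*Proof.* In the four-block construction, let
$$\tilde s=[-y,1;\,1+y,0],\qquad s'=[-2-y,1;\,1-y,0],\qquad \hat s=s'-\tilde s.$$
Lemma 3 gives $E(s')\le\epsilon$. For $t>0$, the vector $t\tilde s$ puts $Q_1$ above every positive. For $t\le0$, it misranks every pair in $P_2\times Q_2$. In both cases $R(t\tilde s)\ge y\ge\sqrt\epsilon/16$.

Fix the $b$ negatives consisting of $Q_1$ and $b-q$ members of $Q_2$. The average pairwise loss over this set is at most $G_\phi$, with equality at $t\tilde s$ for $t>0$. The pairs fall into four groups.

| Pairs | Fraction | $v-u$ under $\tilde s$ | $v-u$ under $\hat s$ |
|---|---|---|---|
| $P_1,Q_1$ | $\zeta y$ | $1+2y$ | $2-2y$ |
| $P_1,Q_2$ | $\zeta(1-y)$ | $y$ | $2$ |
| $P_2,Q_1$ | $(1-\zeta)y$ | $y$ | $-2y$ |
| $P_2,Q_2$ | $(1-\zeta)(1-y)$ | $-1$ | $0$ |

By Eq. (5), the two middle rows together contribute $2\zeta(1-y)-2y^2(1-\zeta)\ge0$ to the mean of the last column.

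Let $\omega\ge0$. If $t>0$, bound $\phi$ below in each row by a supporting line at the difference under $t\tilde s$, using the same line for both middle rows. All slopes are nonnegative, so $G_\phi(t\tilde s+\omega\hat s)\ge G_\phi(t\tilde s)$.

If $t\le0$, note that the mean difference is negative under $\tilde s$ and nonnegative under $\hat s$. Jensen's inequality then gives $G_\phi(t\tilde s+\omega\hat s)\ge\phi(0)=G_\phi(0)$.

It follows that $\underline G_\phi(\omega s')=\underline G_\phi(\omega\hat s)\ge\underline G_\phi(0)$ for all $\omega\ge0$. The directional derivative of $\underline G_\phi$ at $0$ along $s'$ is thus nonnegative, so some subgradient satisfies $g^\top s'\ge0$. Apply Lemma 4. ∎

### 7.3 Arbitrary Convex Surrogates

The last construction adds together logarithmically many score vectors. Each has $E\le\epsilon$, but their weighted sum incurs risk of order $\epsilon$ at each of logarithmically many scales.

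**Theorem 8.** *Let $0\le\alpha<\beta\le1$, $0<\epsilon\le1$ and $m,b\ge320/\epsilon$.*

*(a) For every monotone convex surrogate $G$, some sample with $\mathrm{opt}(S)\le\epsilon$ misleads $G$ to risk $\Psi(\epsilon)/1000$.*

*(b) For every convex $G\ge R$, some $s$ with $E(s)\le\epsilon$ satisfies $\inf_{t>0}G(ts)\ge\Psi(\epsilon)/1000$.*

*Proof.* We construct $s^1,\dots,s^J$ with $E(s^j)\le\epsilon$ such that $\tilde s=\sum_{j=1}^J2^{-j}s^j$ satisfies
$$R(t\tilde s)\ge\Psi(\epsilon)/1000\quad\text{for all }t\in\mathbb R.\tag{6}$$
This implies both parts. For (a), any $g\in\partial\underline G(0)$ has $g^\top\tilde s=0$, so $g^\top s^j\ge0$ for some $j$, and Lemma 4 applies. For (b), suppose that each $j$ has some $t_j>0$ with $G(t_js^j)<\Psi(\epsilon)/1000$. A suitable convex combination of the vectors $t_js^j$ is a positive multiple of $\tilde s$, which contradicts Eq. (6).

*Case 1: $b<4a$.* Here $\Psi(\epsilon)\le4\epsilon$. Take $J=1$ and $p=\lfloor\epsilon m/2\rfloor$. Let $s^1$ assign $-1$ to $p$ positives, $1$ to the other positives, and $0$ to all negatives.

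Every point of $K(s^1)$ has $v'=0$, $u_i'\le1$ and $\sum_i(1-u_i')=2p$. So at most $2p$ of its positives are misranked, and $E(s^1)\le\epsilon$. The risk of $t\tilde s$ is $p/m\ge\epsilon/4$ for $t>0$, and at least $\frac12$ for $t\le0$.

*Case 2: $b\ge4a$.* Set
$$J=1+\Big\lfloor\log_4\min\Big\{\frac1\epsilon,\frac b{4a}\Big\}\Big\rfloor,\qquad p=\Big\lfloor\frac{\epsilon mk}{32b}\Big\rfloor,\qquad p_j=4^{j-1}p,\qquad r_j=4^{1-j}b$$
for $1\le j\le J$, and put $p_0=0$. Since $k\ge3b/4$ and $m,b\ge320/\epsilon$,
$$p\ge\frac{\epsilon mk}{64b},\qquad p_J\le\frac m{32},\qquad r_J\ge\max\{\epsilon b,4a\}\ge2a+2.$$
Define $s^j=(u^j,v^j)$ by
$$u_i^j=-\mathbf 1(i\le p_j),\qquad v_l^j=-\min\Big\{\frac l{16r_j},\,2\Big\}.$$

We first bound $E(s^j)$. Let $(u',v')\in K(s^j)$ and $f_i=-u_i'$. Then $0\le f_i\le1$ and $\sum_if_i=p_j$. The mean of the top $l$ negative scores is convex and symmetric, and $v^j_{l'}\le(l'/l)\,v_l^j$ for $l'\le l$. Therefore
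$$v'_{(l)}\le\frac1l\sum_{l'\le l}v_{l'}^j<\frac12v_l^j=-\min\Big\{\frac l{32r_j},\,1\Big\}.$$
So $u_i'\le v'_{(l)}$ forces $l<32r_jf_i$, which gives $n_i\le32r_jf_i$. By Lemma 1,
$$E(s^j)\le\frac{32r_jp_j}{mk}=\frac{32pb}{mk}\le\epsilon.$$

We next bound the risk of $\tilde s=(\tilde u,\tilde v)$. If $i\le p_j$, then $\tilde u_i\le-2^{-j}$. If $l\le r_j$, extending the sum to all integers gives
$$-\tilde v_l<\sum_{j'\in\mathbb Z}2^{-j'}\min\{4^{j'-j-2},2\}=2^{-j}\Big(\sum_{c\le2}\frac{2^c}{16}+\sum_{c\ge3}2^{1-c}\Big)=2^{-j}.$$
Thus each positive with $p_{j-1}<i\le p_j$ lies strictly below at least $\lfloor r_j\rfloor$ negatives. It contributes at least $\lfloor r_j\rfloor-a\ge r_j/2$ to the sum in Eq. (2). There are at least $3p_j/4$ such positives, so
$$R(\tilde s)\ge\frac{3Jpb}{8mk}\ge\frac{3\epsilon J}{512}.$$
Since $\min\{1/\epsilon,b/a\}\le4^{J+1}$, we have $\Psi(\epsilon)\le\epsilon\,(2+(J+1)\ln4)\le5\epsilon J$. This proves Eq. (6) for $t>0$.

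For $t\le0$, the positives with $i>p_J$ have score $0$, and every negative has a nonnegative score. The risk is then at least $31/32$. ∎

Since $G^*$ is a monotone convex surrogate, Theorems 5 and 8 match up to an absolute constant.

## 8. CONCLUSION

When some convex upper bound attains the value $\epsilon$, the best empirical risk that a fixed monotone convex surrogate can guarantee is
$$\Theta\Big(\epsilon\big(1+\ln\min\{1/\epsilon,\ \beta/\alpha\}\big)\Big).$$
Separating the centroids of all sufficiently large rectangles attains this rate in polynomial time, whereas the rate of $\text{SVM}^{\text{tight}}_{\text{pAUC}}$ is $\Theta(\alpha/\beta+\sqrt\epsilon)$. These are worst-case statements about empirical risk. They do not say that the new method is better on every sample, and we have not evaluated it experimentally.
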